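# Conditional Maximum Likelihood Upper Bounds on the Capacities of Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's maximum likelihood (ML) bound estimates the capacity of a discrete channel by summing the largest likelihood of each output. We prove a conditional bound that contains it, and apply this bound to deletion channels. For the binary deletion channel with deletion probability $d\ge0.99$ we show that $C(d)/(1-d)\le C(0.7)/0.339+0.01271$. With Papailiopoulos's computer-assisted bound on $C(0.7)$, this gives $C(d)\le0.209\,(1-d)$ for $d\ge0.99$. The best coefficient we know of in the literature is $0.2218$. We also show that $C(d)/(1-d)$ approaches its limit at $d=1$ no faster than linearly. For the $q$-ary deletion channel we obtain the closed form $(1-d)\log_2\big(1+(q-1)2^{-4d/(1+d)}\big)$, which improves the bound of Rahmati and Duman for every even $q\ge4$ and every $d\ge0.7$.

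## I. Introduction

The capacity of an information stable channel is the limiting value of its maximal mutual information per input symbol. For channels with memory this limit is rarely known. Li [1, Theorem 1] bounded it by the exponential growth rate of sums of the form
$$\sum_{y}\max_x f_k(y|x),$$
where the $f_k$ are normalized pieces of the channel law. This ML bound is tight for the binary erasure and binary symmetric channels. For the binary deletion channel (BDC), its explicit evaluation in [1] rests on an unproved hypothesis and an approximation.

Much stronger bounds on the BDC capacity $C(d)$ have since been obtained by computer [2]–[4]. At high deletion probability, they are computed at a moderate $d_0$ and extended to $d>d_0$ by the monotonicity of $C(d)/(1-d)$. The smallest resulting coefficient that we know of is $0.2218$ [4].

We extend the ML bound so that it can be taken conditionally on the output of another channel, and one symbol at a time (Theorem 1). This has three consequences.

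1. For $0.99\le d<1$, the bound $C(0.7)\le0.066530$ of [4] implies
$$C(d)\le0.209\,(1-d)$$
(Theorem 4). This follows from a new inequality between the capacities at two deletion probabilities (Theorem 3).
2. With $c=\lim_{d\to1}C(d)/(1-d)$, we have $C(d)\ge c(1-d)+(c/e-o(1))(1-d)^2$ as $d\to1$ (Theorem 5). Monotonicity alone therefore cannot recover $c$ from the capacity at any fixed $d_0<1$.
3. The $q$-ary deletion channel satisfies the closed-form bound in the abstract (Theorem 2). For $q=4$ and $d\to1$, it lowers the coefficient $1.222$ given by [4], [5] to $0.808$.

### A. Background

A channel with block-length $n$ is a stochastic matrix $W^n(y|x)$ from $\mathcal X^n$ to a finite set of output words. The $q$-ary deletion channel removes each input symbol independently with probability $d\in(0,1)$ and delivers the survivors in order. We write $C^{(q)}(d)$ for its capacity, and $C(d)=C^{(2)}(d)$.

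### B. Outline of the Paper

Section II fixes notation and recalls two known facts. Section III proves the conditional bound, recovers the ML bound from it, and treats general alphabets. Section IV reviews earlier work on the BDC and proves Theorems 3–5.

## II. Preliminaries

### A. Notational Convention

We write $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm. Information is in bits unless nats are specified. Relative entropy is $D(\cdot\|\cdot)$. We put $z_+=\max(z,0)$ and $h(z)=-z\ln z-(1-z)\ln(1-z)$. Throughout, $p=1-d$ and $p_0=1-d_0$.

### B. Capacity Proxies

Let $C_n(W^n)=\frac1n\max_{P_X}I(X;Y)$. By Fano's inequality, the capacity of any channel is at most $\liminf_n C_n(W^n)$. For deletion channels, $C_n$ converges to the capacity [6]. We also use the fact that
$$C(d)/(1-d)\ \text{ is nonincreasing in } d, \tag{1}$$
which is due to Rahmati and Duman [5].

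**Lemma 1.** Let $Z$ be a random binary word of length at most $n$, and let $V$ be its output from the BDC with deletion probability $d_0$. Then $I(Z;V)\le C(d_0)\,\mathbb E|Z|+o(n)$, uniformly in the law of $Z$.

*Proof.* Conditioning on $|Z|$ gives $I(Z;V)\le\log(n+1)+\mathbb E\big[|Z|\,C_{|Z|}\big]$. Since $C_m\to C(d_0)$, we have $\max_{m\le n}m\,(C_m-C(d_0))=o(n)$. ∎

## III. Conditional Maximum Likelihood Upper Bound

**Definition 1.** A *description* of $W^n$ assigns to each input $x$ a probability space, with law $P_x$, that carries an output $Y\sim W^n(\cdot|x)$ and the following variables.

- A finite-valued *base* $U$.
- A bounded number of finite-valued *replies* $R_1,R_2,\dots$. Whether there is an $i$-th reply is determined by $(U,R_{<i})$. The output $Y$ is a function of $U$ and the replies. Neither rule depends on $x$.
- Arbitrary *side variables* $S_1,S_2,\dots$.

A *reference* is a family of laws $K_i(\cdot|U,R_{<i})$ for the replies that does not depend on $x$.

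**Theorem 1 (Conditional ML Upper Bound).** For every description and every reference,
$$nC_n(W^n)\le\max_{P_X}I(X;U)+\max_x\mathbb E_x\sum_iD\big(P_x(R_i\in\cdot\,|U,R_{<i},S_i)\,\big\|\,K_i\big). \tag{2}$$
In particular, for every base $U$,
$$nC_n(W^n)\le\max_{P_X}I(X;U)+\max_x\mathbb E_x\log\sum_y\max_{x'}P_{x'}(y|U), \tag{3}$$
where $x'$ ranges over the inputs for which the observed value of $U$ is possible.

### A. Intuition

The first term of (2) can be bounded by a capacity that is already known, and the second term pays for the rest of the output. A reply that is pure noise costs nothing, however much it lengthens the output. In Section IV the base is the output of a less noisy deletion channel, and most replies only say how often to repeat its symbols.

The ingredients are standard: comparison with a reference law, and Shtarkov's normalized ML law [7]. Comparison of two channels up to an error term appears in Raginsky's Shannon deficiency [8] and in approximate degradability [9]. Our main contribution lies in the descriptions constructed below.

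### B. Proof of Theorem 1

Let $R$ be the list of replies. Then
$$I(X;Y)\le I(X;U)+H(R|U)-H(R|U,X).$$
Nonnegativity of relative entropy gives $H(R|U)\le-\mathbb E\sum_i\log K_i(R_i|U,R_{<i})$. The chain rule and further conditioning give $H(R|U,X)\ge\sum_iH(R_i|U,R_{<i},S_i,X)$, where an absent reply is a constant. Subtracting, and bounding the average over $x$ by the maximum, gives (2).

For (3), take the single reply $Y$, no side variable, and $K_1(y|u)$ proportional to $\max_{x'}P_{x'}(y|u)$. ∎

### C. Recovering the ML Bound

The hypotheses of [1, Theorem 1] supply a set of outputs $\mathcal B=\bigcup_k\mathcal B_k$ with $\delta_n:=\max_xW^n(\mathcal B^c|x)\to0$. They also supply laws $f_k(\cdot|x)$ on $\mathcal B_k$ such that $W^n\le\alpha_kf_k$ on $\mathcal B_k$ and $\sum_k\alpha_k\le1$. Hence
$$\sum_{y\in\mathcal B}\max_xW^n(y|x)\le\max_k\sum_{y\in\mathcal B_k}\max_xf_k(y|x)=:2^{n\overline C_n}.$$
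Take $U=\mathbf 1\{Y\in\mathcal B\}$ in (3). The sum in (3) is at most $2^{n\overline C_n}/(1-\delta_n)$ when $U=1$, and at most $|\mathcal X|^n$ when $U=0$. Thus $C_n\le\overline C_n+o(1)$, which gives Li's bound. Neither information stability nor concentration of the information density is needed.

### D. An Explicit Bound for Every Alphabet

**Theorem 2.** For all $q\ge2$ and $d\in(0,1)$,
$$C^{(q)}(d)\le(1-d)\log\big(1+(q-1)\alpha\big),\qquad\alpha=2^{-4d/(1+d)}.$$

The side variable used below belongs to the shortest-memory form of the survivor-entropy method of [3], [4]. The identity (4) takes the place of their numerical certificates.

*Proof.* Let $U$ be constant. The replies are the output letters, followed by a stop symbol $\perp$. The side variable is the input position of the preceding survivor.

Let $v_i$ be the law of the first surviving letter at positions $\ge i$, with value $\perp$ if there is none. Then $v_{n+1}=\delta_\perp$ and $v_i=p\,\delta_{x_i}+d\,v_{i+1}$. The reply that follows a survivor at position $i$ has conditional law $v_{i+1}$.

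The reference gives $\perp$ probability $1/(n+1)$. It divides the remaining mass with weight $1$ on the preceding letter and weight $\alpha$ on each other letter. For the first reply it is uniform. Put $\varphi_i=1-v_{i+1}(x_i)$. Since $p\sum_iv_{i+1}(\perp)\le1$, the expectation in (2) is at most
$$pn\log\big(1+(q-1)\alpha\big)+p\sum_{i=1}^n\Big(\frac{4d}{1+d}\varphi_i-H(v_{i+1})\Big)+O(\log n).$$

Let $Q_i=1-\|v_i\|_2^2$. Squaring the recursion gives
$$Q_i=2pd\,\varphi_i+d^2Q_{i+1}. \tag{4}$$
Summing (4) and using $Q_{n+1}=0$ yields
$$p\sum_iQ_{i+1}\ge\frac{2d}{1+d}\,p\sum_i\varphi_i-1 .$$
Every finite law $v$ satisfies $H(v)\ge2(1-\|v\|_2^2)$. For two atoms this is the standard inequality $h(z)\ge4z(1-z)\ln2$. The general case follows by induction, splitting off one atom with the grouping rule. The middle term above is therefore at most $2$. Divide by $n$ and let $n\to\infty$. ∎

**Remark 1.** For even $q$, Rahmati and Duman [5] proved $C^{(q)}(d)\le C(d)+(1-d)\log(q/2)$. If $d\ge0.7$ and $q\ge4$, then $\alpha<0.32$ and $1+(q-1)\alpha<q/2$. Theorem 2 is then strictly smaller, whatever the value of $C(d)$. For $q=4$ the two bounds compare as follows.

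| $d$ | 0.5 | 0.7 | 0.9 |
|---|---|---|---|
| [5], with the binary bounds of [4] | 0.6302 | 0.3666 | 0.1222 |
| Theorem 2 | 0.5657 | 0.2908 | 0.0854 |

For $q=2$, Theorem 2 is weaker than [4]. The binary case needs a nontrivial base.

## IV. Binary Deletion Channel

### A. Previous Work

*1) Existing Upper Bounds.* Fertonani and Duman [10] bounded $C(d)$ through finite auxiliary channels. Larger computations of this kind gave $0.3745(1-d)$ for $d\ge0.68$ [11] and $0.3578(1-d)$ for $d\ge0.64$ [2]. Cheraghchi [12] obtained analytic bounds by convex duality. Morozov and Duman [13] used ML-type sums in finite-length converses.

Soysal [3] proved $C(d)\le(1-d)/4$ for $d\ge0.65$. Papailiopoulos [4, Theorem 2.1 and Table 1] proved, with computer assistance, that
$$C(0.7)\le0.066530. \tag{5}$$
By (1), this gives $C(d)\le0.2218(1-d)$ for $d\ge0.7$. His tabulated bounds at $d=0.8$ and $d=0.9$ have this same coefficient.

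*2) Asymptotic Results.* Dalai [14] showed that $c=\lim_{d\to1}C(d)/(1-d)$ exists. Mitzenmacher and Drinea [15] proved $c>0$ using the Poisson repeat channel, and [11] gives $c\ge0.1221$. Aghajan and Duman [16] identified $c$ with the corresponding limit for that channel. They use the fact that randomly repeating the outputs of a deletion channel produces a Poisson repeat channel. Our construction is related to this one, but it approximately simulates a noisier deletion channel on an arbitrary input.

### B. Capacity Upper Bound via Theorem 1

Fix $d_0$, $d$ and an integer $t\ge1$ such that
$$\frac{p\,d_0}{p_0}\le\frac{d^{\,t+1}\,t^t}{(t+1)^{t+1}}. \tag{6}$$
Put $\tau=tp$, $r=p/(1+\tau)$ and $T=t(t+1)/2$. Let $G$ be a geometric variable with $\mathbb P(G\ge k)=d^k$ for $k\ge0$.

*1) Leaders and Followers.*

**Definition 2.** The *leaders* form a stationary renewal process on $\mathbb Z$ with increments distributed as $t+1+G$. Their density is $r$. The $t$ sites after a leader form its *shadow*. Each shadow site is a *follower* of that leader independently with probability $p$. The followers of each leader are listed in uniformly random order.

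Given the past, a site in a shadow is a follower with probability $p$, and any other site is a leader with probability $p$. Leaders and followers together therefore form an i.i.d. Bernoulli($p$) set.

**Lemma 2.** Under (6), the leaders can be generated from a stationary process of *candidates*, of density $r/p_0$, by keeping each candidate independently with probability $p_0$.

The threshold in (6) and the induction below are of the kind familiar from Shearer's form of the local lemma [17], [18].

*Proof.* The leader increments have generating function $F(z)=pz^{t+1}/(1-dz)$. Put $b=pd_0/p_0$ and
$$\Psi(z)=\frac{F(z)}{p_0+d_0F(z)}=\frac{(p/p_0)\,z^{t+1}}{1-dz+bz^{t+1}}.$$
The coefficients of $1/(1-dz+bz^{t+1})$ satisfy $a_0=1$ and $a_k=da_{k-1}-ba_{k-t-1}$, with $a_k=0$ for $k<0$.

Let $\xi=dt/(t+1)$. We claim that $a_k\ge\xi a_{k-1}>0$ for all $k\ge1$. If this holds below $k$, then $a_{k-t-1}\le\xi^{-t}a_{k-1}$. By (6), $a_k\ge(d-b\xi^{-t})a_{k-1}\ge\xi a_{k-1}$, which proves the claim.

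It follows that $0<a_k\le d^k$. Also $\Psi(1)=1$, so $\Psi$ generates a probability law with finite mean. Take the candidates to be the stationary renewal process with this increment law. After thinning, the increments have generating function $p_0\Psi/(1-d_0\Psi)=F$. ∎

*2) The Description.* Fix $x\in\{0,1\}^n$. Let $\mathsf a$ be its less frequent letter ($0$ in a tie) and $\mathsf b$ the other letter. Their counts are $n_{\mathsf a}\le n_{\mathsf b}$. For each letter $\mathsf c$, take an independent copy of the candidates, leaders and followers. Identify its site $i$ with the $i$-th occurrence of $\mathsf c$ in the padded word $x\,\mathsf a^t\mathsf b^t$. Call the sites $1,\dots,n_{\mathsf c}$ *real*.

We form four subsequences of the padded word:

- $Z$, at the real candidates;
- $V$, at the real leaders;
- $Y$, at the real sites that are leaders or followers;
- $Y^\circ$, at the real leaders and all their followers.

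Then $Y$ is the output of the BDC with deletion probability $d$ on input $x$. Given $x$ and $Z$, the word $V$ is the output of the BDC with deletion probability $d_0$ on input $Z$. Moreover, $\mathbb E|Z|=rn/p_0$. For the base $U=(\mathsf a,V)$, Lemma 1 gives
$$\max_{P_X}I(X;U)\le\frac{rn}{p_0}\,C(d_0)+o(n). \tag{7}$$
The words $Y$ and $Y^\circ$ differ by at most $4t$ insertions and deletions. Hence $I(X;Y)\le I(X;Y^\circ)+O(\log n)$, and it suffices to describe $Y^\circ$.

We build $Y^\circ$ from $V$ in two rounds. The first inserts the followers of letter $\mathsf a$, and the second inserts those of letter $\mathsf b$.

In the round for letter $\mathsf c$, the symbols of the other letter already in the word are called *cuts*. Each cut closes a *gap*, which consists of the sites of $\mathsf c$ between that cut and the preceding cut (or the start of $x$). A gap may have no sites, and all its sites are real. The current word shows how many leaders each gap contains. The cut positions are independent of the process for letter $\mathsf c$.

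A round begins by asking for the number of followers of each real leader. These numbers are independent Binomial($t,p$) variables, independent of $U$ and of all earlier replies. With that reference, they contribute zero to (2). We then visit the gaps from left to right.

- **(Q1)** If the gap contains a leader, ask of each follower of its last leader, in list order, whether it lies beyond the closing cut. The reference probability of "yes" is $\eta_1$ if the gap has exactly one leader, and $\eta_2$ otherwise.
- **(Q2)** If the gap contains no leader, ask the same question, in list order, of each follower already known to lie beyond the preceding cut. The reference probability of "yes" is $\beta$.

Here $\eta_1,\eta_2,\beta\in(0,1)$ are parameters. A follower always precedes the next leader. The replies therefore place every follower among the cuts, and they determine $Y^\circ$.

*3) The Cost of a Gap.* For $i,\ell\ge1$ put
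$$s_i=(t+1-i)_+,\qquad\pi_\ell=\frac1{t\ell}\sum_{i=1}^{\ell}s_i,\qquad\gamma_\ell=\frac{h(\pi_\ell)}{\pi_\ell}.$$
Write $L_\eta(j,k)=-j\ln\eta-k\ln(1-\eta)$. For $g\ge0$, let $\sigma_i=d^{(g-i-t)_+}$ and define
$$\begin{aligned}
A(g)={}&\frac1T\sum_{i=1}^gd^{(i-1-t)_+}\Big[\sigma_iL_{\eta_1}(s_i,t-s_i)+(1-\sigma_i)L_{\eta_2}(s_i,t-s_i)\Big]\\
&+\frac1T\sum_{s=1}^td^{(g-s)_+}L_\beta\big((s-g)_+,\min(s,g)\big),
\end{aligned} \tag{8}$$
$$B(g)=\frac1T\sum_{i=1}^gs_i\,\mathbb E\,\gamma_{\min(i+G,\,g)}+\frac1T\sum_{s=g+1}^ts\,h(g/s). \tag{9}$$
Finally, let
$$\theta=\frac{1-d^t}{\tau},\qquad\kappa=\sup_{g\ge0}\big(A(g)-\theta B(g)\big).$$

**Lemma 3.** The side variables can be chosen so that, in either round and given the cuts, the questions at a gap with $g$ sites have expected total divergence at most $rpT\big(A(g)-\theta B(g)\big)$ nats.

*Proof.* Every side variable includes the whole process for the other letter. We condition on that process throughout, which fixes the cuts. Each divergence is a cross-entropy minus a conditional entropy, and we treat the two parts separately. Number the sites of the gap by *depth* $i=1,\dots,g$, backwards from the closing cut.

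*Cross-entropy of (Q1).* Depth $i$ holds a leader with probability $r$. That leader is the last in the gap with probability $d^{(i-1-t)_+}$. Independently, it is the first with probability $\sigma_i$. Exactly $s_i$ of its shadow sites lie beyond the cut, so on average it produces $ps_i$ replies "yes" and $p(t-s_i)$ replies "no". The total is $rpT$ times the first line of (8).

*Cross-entropy of (Q2).* For each $s\in\{1,\dots,t\}$, with probability $r$ a leader before the preceding cut has exactly $s$ shadow sites beyond that cut. The gap then has no leader with probability $d^{(g-s)_+}$. In that case there are on average $p(s-g)_+$ replies "yes" and $p\min(s,g)$ replies "no". The total is $rpT$ times the second line of (8).

Here, and in the entropy of (Q2) below, we also count leaders at sites $\le0$ as if their followers were questioned. This only adds nonnegative divergences.

We keep the conditional entropy only for the first-listed follower of each leader, and bound the other entropies below by zero. This follower exists with probability $1-d^t=\theta tp$. Its offset is uniform on $\{1,\dots,t\}$, independently of the leaders and of the number of followers.

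*Entropy of (Q1).* Let the side variable also reveal every leader except the last one in this gap. The probability of two consecutive admissible increments depends only on their sum. The hidden leader is therefore uniform on an interval of depths $[i_0,\ell]$. Here $\ell$ is the depth of the earliest site of the gap that lies after the shadow of the preceding leader.

The base and the earlier replies do not change this law. The base, and the replies of an earlier round, depend on the hidden leader only through its gap. The follower counts are independent of the leaders. The other earlier replies concern followers of revealed leaders.

Since $s_i$ is nonincreasing, the conditional probability $\pi$ of "yes" is at most $\pi_\ell$. Since $h(z)/z$ is decreasing, $h(\pi)\ge\pi\gamma_\ell$. The expected entropy is thus at least $\mathbb E[\mathbf 1\{\text{yes}\}\,\gamma_\ell]$.

A leader at depth $i\le t$ is automatically the last in the gap. Such a leader is present, with a first follower replying "yes", with probability $r\cdot\theta tp\cdot s_i/t$. On that event its preceding increment has the law of $t+1+G$, so $\ell$ has the law of $\min(i+G,g)$. This gives $\theta rpT$ times the first term of (9).

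*Entropy of (Q2).* Let the side variable reveal all the leaders. Suppose that a leader before the preceding cut has $s>g$ shadow sites beyond it. Its first-listed follower exists and lies beyond that cut with probability $\theta ps$. It is then the first to be questioned at this gap. By symmetry it is uniform on those $s$ sites, given the earlier replies. Its reply therefore has entropy $h(g/s)$. This gives $\theta rpT$ times the second term of (9). ∎

**Theorem 3.** If (6) holds, then for all $\eta_1,\eta_2,\beta\in(0,1)$,
$$\frac{C(d)}{1-d}\le\frac1{1+\tau}\cdot\frac{C(d_0)}{1-d_0}+\frac{\tau(\tau+p)(2+\tau)}{4(1+\tau)^2\ln2}\,\kappa. \tag{10}$$

*Proof.* There is one gap for each cut. The expected number of cuts is $rn_{\mathsf b}$ in the first round and $pn_{\mathsf a}$ in the second. Since $n_{\mathsf a}\le n/2$ and $r\le p$, the total is at most $(r+p)n/2$. Also $\kappa\ge A(0)>0$. Theorem 1, (7) and Lemma 3 now give
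$$C(d)\le\frac r{p_0}\,C(d_0)+\frac{r+p}2\cdot\frac{rpT\kappa}{\ln2}.$$
Dividing by $p$ gives (10). ∎

### C. An Explicit Bound for $d\ge0.99$

Take
$$d_0=0.7,\quad d=0.99,\quad t=13,\quad\eta_1=0.175,\quad\eta_2=0.1,\quad\beta=0.32.$$
The left side of (6) is below $0.0234$ and the right side is above $0.0236$, so (6) holds. Also $\tau=0.13$, $T=91$ and $\theta>0.942$.

**Lemma 4.** For these parameters, $\kappa\le1.16$.

*Proof.* Since $B\ge0$, it suffices to show that $A(g)-0.942B(g)\le1.16$ for every $g$. The tabulated values below are rounded up for $A$ and down for $B$.

To evaluate $B$, note that $\pi_\ell=(27-\ell)/26$ for $\ell\le14$ and $\pi_\ell=7/\ell$ for $\ell\ge13$. Put $w_0=0$ and $w_\ell=0.99\,w_{\ell-1}+s_\ell/91$. The first term of (9) is the finite sum
$$w_g\gamma_g+0.01\sum_{\ell<g}w_\ell\gamma_\ell .$$
For $g\ge13$ the second term vanishes, and $B(g+1)-B(g)=w_{g+1}(\gamma_{g+1}-\gamma_g)$. In this range $w_g$ decreases, while $\gamma_g=(g/7)h(7/g)$ is increasing and concave. Hence $B$ is increasing and concave for $g\ge13$.

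*Case $g\le13$.* Formulas (8) and (9) give the following values, and every column satisfies the claim.

| $g$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $A\le$ | 1.14 | 1.29 | 1.42 | 1.54 | 1.66 | 1.76 | 1.86 | 1.95 | 2.03 | 2.10 | 2.16 | 2.21 | 2.25 | 2.28 |
| $B\ge$ | 0 | 0.36 | 0.55 | 0.68 | 0.77 | 0.84 | 0.90 | 0.95 | 0.99 | 1.03 | 1.07 | 1.12 | 1.17 | 1.24 |

For $g\ge14$, put $\mu_j=-\ln(1-\eta_j)$ and $\nu_j=\ln\frac{1-\eta_j}{\eta_j}$. Then (8) reads
$$A(g)=\mu_2N+(\mu_1-\mu_2)N_1+\nu_2-(\nu_2-\nu_1)J+\Lambda\ln\frac1{1-\beta},$$
where
$$N=\frac17\sum_{i=1}^gd^{(i-14)_+},\quad N_1=\frac17\sum_{i=1}^g\sigma_id^{(i-14)_+},\quad J=\frac1{91}\sum_{i=1}^{13}\sigma_is_i,\quad\Lambda=\frac1{91}\sum_{s=1}^{13}s\,d^{\,g-s}.$$

*Case $14\le g\le27$.* Here $N_1\le N\le g/7$, $J\ge0.9139$ and $\Lambda\le0.9515$. Thus $A(g)\le0.0275g+1.974$. Since $B$ is concave, it is enough to check the endpoints. There $B(14)\ge1.33$ and $B(27)\ge2.04$, and the claim follows.

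*Case $g\ge27$.* Put $z=0.99^{\,g-27}$. Summing the geometric series gives
$$N=\frac{113-100d^{14}z}{7},\qquad N_1=\frac z7\Big(g-26+2\sum_{k=1}^{13}d^k\Big),$$
together with $J\ge0.9139z$ and $\Lambda\le0.8350z$. Hence
$$A(g)\le\overline A(g):=3.8981+(0.012431g-1.598)\,0.99^{\,g-27}.$$
By differentiation, $\overline A$ increases for $g\le228$, and its maximum is below $4.063$. We also have the following values.

| $g$ | 27 | 40 | 60 | 90 | 110 | 130 | 150 | 170 | 190 |
|---|---|---|---|---|---|---|---|---|---|
| $\overline A\le$ | 2.636 | 2.933 | 3.287 | 3.644 | 3.799 | 3.905 | 3.976 | 4.021 | 4.047 |
| $B\ge$ | 2.044 | 2.374 | 2.654 | 2.867 | 2.947 | 3.002 | 3.040 | 3.066 | 3.086 |

Between consecutive columns, use $\overline A$ at the right endpoint and $B$ at the left endpoint. The largest resulting value is $4.047-0.942\cdot3.066<1.159$. For $g\ge190$ the value is at most $4.063-0.942\cdot3.086<1.157$. ∎

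**Theorem 4.** For every $d\in[0.99,1)$,
$$\frac{C(d)}{1-d}\le\frac{C(0.7)}{0.339}+0.01271.$$
With the bound (5) of [4], it follows that $C(d)\le0.209\,(1-d)$ on this range.

*Proof.* At $d=0.99$, the coefficient of $\kappa$ in (10) is below $0.010951$, and $(1+\tau)(1-d_0)=0.339$. Lemma 4 gives the first inequality at $d=0.99$, and (1) extends it to larger $d$. Finally, $0.066530/0.339+0.01271<0.209$. ∎

### D. The Approach to the Limit

**Theorem 5.** As $d_0\to1$,
$$C(d_0)\ge c\,p_0+\frac ce\,p_0^2-O\big(p_0^3\ln(1/p_0)\big).$$
Consequently, $C(d)>c\,(1-d)$ for every $d<1$.

*Proof.* Fix $d_0$, and put $\tau=p_0/e$ and $p=\tau/t$. After multiplication by $t$, the left side of (6) equals $d_0/e$. The right side tends to $e^{-\tau-1}$ as $t\to\infty$. Since $d_0<e^{-\tau}$, condition (6) holds for all large $t$.

Take $\eta_1=\eta_2=\tau$ and $\beta=1/2$. We have $\sum_is_i\le T$ and $\sum_id^{(i-1-t)_+}\le t+1/p$. So (8) and $B\ge0$ give
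$$\kappa\le\ln\frac1\tau+2\Big(1+\frac1\tau\Big)\ln\frac1{1-\tau}+\ln2=\ln\frac1\tau+O(1),$$
uniformly in $t$. Letting $t\to\infty$ in (10) yields
$$c\,(1+\tau)\le\frac{C(d_0)}{p_0}+O\big(\tau^2\ln(1/\tau)\big),$$
which is the first claim. Since $c>0$, we get $C(d_0)>c\,p_0$ for all $d_0$ near $1$. By (1), the same holds for every smaller $d_0$. ∎

## V. Conclusion

The ML bound of [1] is the simplest case of a bound that may be conditioned on another channel's output and applied reply by reply. For general alphabets, this gives a closed form that improves [5] for even $q\ge4$ and $d\ge0.7$. For the BDC, it carries a capacity bound to higher deletion probabilities with a gain over monotonicity. With (5), the coefficient falls from $0.2218$ to $0.209$ for $d\ge0.99$.

We have evaluated Theorem 3 numerically only for that range, and the value of $c$ remains open. Any better bound on $C(0.7)$ improves Theorem 4 directly. Lemma 3 reveals the cut positions as side information, and keeping part of their randomness is a natural way to try to reduce the error term in (10).
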